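# No Dice Needed: When Do Actions Alone Let JEPA Learn Causal Mechanisms?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees that a joint-embedding predictive architecture (JEPA) recovers latent causal variables rely on transition noise. The nonparametric guarantee of Liu, Huang and Shi also needs $2d+1$ actions that modulate all $d$ mechanisms. We show that a sparse predictor removes both requirements. We study noise-free, continuous-time latent dynamics with an unknown causal graph, generic nonparametric mechanisms and an unknown nonlinear observation map. First, if no variable's parent set is contained in another's, two actions identify every variable and the graph, provided that their influence can reach every variable. In a strongly connected network of this kind, one on/off switch attached to one variable is enough. Second, if actions modulate every mechanism, we treat all directed graphs and identify the variables up to an unavoidable mixing determined by the graph. Three actions suffice for every acyclic graph in every dimension, and two do not. The form of sparsity matters: a description-length penalty succeeds, whereas counting edges fails for every fixed number of actions.

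## 1 Introduction

A world model compresses observations into a state and predicts how actions change that state. JEPAs learn both parts without reconstructing the observation (LeCun, 2022; Maes et al., 2026). Theory has begun to explain what they recover. Gaussian latent states are identified up to rotation (Klindt et al., 2026; Zhang et al., 2026). Liu et al. (2026) obtain individual causal variables when $2d+1$ actions change the transition densities in sufficiently different ways.

These results draw their identifying signal from randomness. Many physical systems and simulators instead follow differential equations, and have no transition density. Often the agent also acts directly on only a few of their variables. Prediction alone cannot find the causal variables of such a system, because every invertible encoder admits a perfect predictor.

A natural remedy is to seek coordinates in which the laws of motion are sparse (Champion et al., 2019; Lachapelle et al., 2022). Without actions this fails, since a single vector field can be straightened, and thereby decoupled, near any point where it is nonzero. We therefore ask:

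> **In a world without noise, how much acting does JEPA need to find the causal variables and their graph?**

Our contributions are as follows.

- Sec. 2 formulates a noise-free latent model and a JEPA objective with a description-length penalty.
- Theorem 3.2 shows that two actions, which may differ in only one mechanism, identify entire networks such as rings and grids.
- Theorem 3.3 covers every directed graph $G$ with $2n(G)+1$ actions. The number $n(G)$ measures the nesting of parent sets along cycles and equals one for acyclic graphs. Proposition 3.4 shows that the counts two and three are optimal.
- Sec. 4 shows that edge counting cannot replace our penalty. It also treats soft penalties and correlated noise.

*To our knowledge, these are the first results that identify unknown, nonparametric, deterministic latent causal dynamics from a number of actions independent of the dimension.*

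## 2 A Noise-Free Latent Model and a Sparse JEPA

### 2.1 Setup: A Controlled Causal Network

The latent state $s$ lies in an open box $\Omega\subseteq\mathbb R^d$, and the action is $a\in[m]=\{1,\dots,m\}$. The dynamics and observations are

$$\dot s_i=f_{a,i}(s_{P_i})\quad(i\in[d]),\qquad x=g(s).\tag{1}$$

All maps are $C^\infty$, and $g$ is a diffeomorphism onto a submanifold $\mathcal X$ of observation space. In the training data, the state has a positive density on $\Omega$ and every action has positive probability at every state.

The parent sets $P_i\subseteq[d]$ define a directed graph $G$. We always take $i\in P_i$, so each node counts among its own parents, children and ancestors. The children of $j$ are $C_j=\{i:j\in P_i\}$. The graph is *acyclic* if its only cycles are these self-loops.

Actions enter through a set $U\subseteq[d]$ of *actuated* nodes: for $i\notin U$, the mechanism $f_{a,i}$ does not depend on $a$. The learner knows none of $f$, $g$, $G$ and $U$.

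### 2.2 A Sparse JEPA Objective

A *model* consists of a smooth encoder $h:\mathcal X\to\mathbb R^d$, a graph $\hat G$ with parent sets $Q_l\ni l$, and smooth predictor fields $\hat f_a$. These fields are defined on an open set containing $h(\mathcal X)$ and satisfy $\partial_j\hat f_{a,l}=0$ for $j\notin Q_l$. With $z=h(x)$, define

$$\mathcal L=\mathbb E\,\big\|\dot z-\hat f_a(z)\big\|^2,\qquad \operatorname{cost}(\hat G)=\sum_{l=1}^d(d+1)^{|Q_l|}.\tag{2}$$

The loss is the continuous-time form of the JEPA prediction loss. The cost is the total size of lookup tables for the mechanisms, with $d+1$ values per argument.

A model is *non-collapsed* if $z$ has a Lebesgue density, as it does whenever its differential entropy is finite. It is *exact* if in addition $\mathcal L=0$. **The objective is to minimize the cost over exact models.** The true model is exact, so minimizers exist and satisfy $\operatorname{cost}(\hat G)\le\operatorname{cost}(G)$.

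Write $T=h\circ g$ and $\Omega_T=\{s:\det DT(s)\ne0\}$.

**Proposition 2.1.** *An exact model satisfies*

$$DT\,f_a=\hat f_a\circ T\quad\text{on }\Omega,\qquad a\in[m],\tag{3}$$

*and $\Omega_T$ is open and has full measure. If any two states can be joined by following the fields $f_a$ forward or backward in time, then $\Omega_T=\Omega$.*

*Proof.* See Appendix F.

**What remains to be identified.** Every diffeomorphism $T$ satisfies (3) for some predictor. The question is which of them admit a predictor as cheap as the true one.

## 3 Identifiability Analysis: When Actions Suffice

Special mechanisms, such as commuting vector fields, can be decoupled by a change of coordinates. We exclude such coincidences by a genericity condition.

The *free coefficients* at $s$ are the Taylor coefficients at $s$ of the functions $f_{a,i}$ in their arguments $s_{P_i}$. Here $a$ ranges over $[m]$ if $i\in U$, and $a=1$ otherwise. Call $s$ *generic* if its free coefficients are algebraically independent over $\mathbb Q$.

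**Assumption 3.1.** Generic points are dense in $\Omega$.

Almost all mechanisms satisfy this assumption, in two senses. Fix a rational point and a nonzero rational polynomial in the free coefficients. The polynomial is nonzero on an open dense set of mechanisms in the $C^\infty$ topology. It is also nonzero almost surely if the distinct mechanisms are independent Gaussian processes with squared-exponential kernels, because any finite set of their derivatives has a joint density. There are countably many such points and polynomials. Hence the assumption holds on a residual set, and with probability one.

Some mixing leaves the graph unchanged. As in Lachapelle et al. (2024), it is described by a preorder:

$$j\preceq i\quad\Longleftrightarrow\quad P_j\subseteq P_i\ \text{ and }\ C_i\subseteq C_j .$$

We say that a model **identifies the world** if, on each connected component of $\Omega_T$, its coordinates can be relabelled so that

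$$\hat G=G\qquad\text{and}\qquad \partial_jT_i=0\ \text{ unless } j\preceq i.\tag{4}$$

Suppose that $\preceq$ is equality and $\Omega_T=\Omega$. For an exact model, (4) then says that

$$z_i=r_i(s_i),\qquad \hat f_{a,i}(z)=r_i'(s_i)\,f_{a,i}(s),$$

with each $r_i$ strictly monotone. Variables and mechanisms are recovered one by one. In particular, clamping $z_i$ in the model predicts the effect of clamping $s_i$ in the world.

**Theorem 3.2 (one switch).** *Suppose that Assumption 3.1 holds, $m\ge2$, every node has an ancestor in $U$, and $P_i\not\subseteq P_j$ whenever $i\ne j$. Then every exact model with $\operatorname{cost}(\hat G)\le\operatorname{cost}(G)$ identifies the world. The preorder $\preceq$ is equality, so recovery is component-wise.*

*Proof.* See Appendix D.

For example, the theorem applies to a directed ring with $d\ge3$, with one actuated node. It also applies, again with one actuated node, to any connected triangle-free network of two-way couplings in which every node has at least two neighbours. This includes grids of any size.

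To treat all graphs, let $A_i$ be the set of ancestors of $i$ and define

$$N_i=\{j\in A_i:P_j\supseteq P_i\},\qquad n(G)=\max_i|N_i|.$$

Each member of $N_i$ is both a child and an ancestor of $i$. Thus $n(G)$ is at most the largest number of children of a node, and $n(G)=1$ for every acyclic graph.

**Theorem 3.3 (every graph).** *Suppose that Assumption 3.1 holds, $U=[d]$ and $m\ge2n(G)+1$. Then every exact model with $\operatorname{cost}(\hat G)\le\operatorname{cost}(G)$ identifies the world. In particular, three actions suffice for every acyclic graph.*

*Proof.* See Appendix E.

Neither theorem requires $\hat G$ to be acyclic. Both hold however small the box $\Omega$ is.

**Proposition 3.4 (sharpness).** *If $j\preceq i$ and $j\neq i$, replacing $s_i$ by $s_i+s_j$ gives an exact model with graph $G$. Moreover, in each case below, every generic point lies in a box on which some exact model is strictly cheaper than the true one.*

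1. *$m=1$, and $G$ has an edge between distinct nodes.*
2. *$m=2$, $U=[d]$, $d\ge4$, and $P_i=\{1,\dots,i\}$ for all $i$.*
3. *$U=[d]$, $P_i=[d]$ for all $i$, and $m<d=n(G)$.*
4. *$U\ne[d]$, $P_i=[d]$ for all $i$, $d\ge3$, and $m$ is arbitrary.*

*Proof.* See Appendix F.

**Implication: when.** Cases 1 and 2 show that two actions are optimal in Theorem 3.2 and that three are optimal for the class of acyclic graphs. Case 3 shows that linear growth in $n(G)$ is necessary. Case 4 shows that partial actuation needs some condition on the graph. Under Theorem 3.3, all minimizers are component-wise exactly when $\preceq$ is equality.

## 4 From Identifiability to Training: How to Penalize

**Edge counting.** The usual sparsity penalty counts edges (Lachapelle et al., 2022), or relaxes that count with gates (Liu et al., 2026). Without noise, the edge count can prefer the wrong world.

**Proposition 4.1.** *Let $U=[d]$, $P_i=\{1,\dots,i\}$ and $d>m(m+1)/2$. Every generic point lies in a box on which some exact model has fewer edges than $G$.*

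*Proof.* See Appendix F.

That model simplifies one mechanism greatly while complicating a few others slightly. The cost in (2) rejects the trade when $m\ge3$, because it gives priority to the mechanisms with the most parents.

**A soft penalty.** The constraint $\mathcal L=0$ can be relaxed.

**Corollary 4.2.** *Assume the hypotheses of either theorem. Consider a family of non-collapsed models indexed by a compact metric space, with continuous loss and locally constant graph, that contains the true model. For all small $\lambda>0$, every minimizer of $\mathcal L+\lambda\operatorname{cost}(\hat G)$ has a graph isomorphic to $G$. Every limit of minimizers as $\lambda\to0$ identifies the world.*

*Proof.* Comparison with the true model gives $\operatorname{cost}(\hat G)\le\operatorname{cost}(G)$ and $\mathcal L\le\lambda\operatorname{cost}(G)$. So every limit is exact, and the theorem applies to it. Compactness and local constancy of the graph give the first claim. ∎

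**Noise.** One further action accommodates noise that may be correlated, state-dependent or degenerate.

**Corollary 4.3.** *Let $ds=f_a(s)\,dt+\Sigma(s)\,dw$, where $w$ is a Brownian motion and $\Sigma$ is any smooth matrix field that does not depend on the action. Suppose that Assumption 3.1 holds, $U=[d]$ and $m\ge2n(G)+2$. A non-collapsed model identifies the world if its predictor equals the drift of $z$ and $\operatorname{cost}(\hat G)\le\operatorname{cost}(G)$.*

*Proof.* By Itô's formula, $\hat f_a\circ T-DT\,f_a$ does not depend on $a$. Hence the fields $f_a-f_m$ and $\hat f_a-\hat f_m$, for $a<m$, satisfy (3). The former satisfy Assumption 3.1, so Theorem 3.3 applies. ∎

**Implication: how.** Predict in continuous time, prevent collapse, and penalize the largest mechanisms first. The embedding distribution need not be Gaussian or uniform.

## 5 Conclusion

A deterministic world reveals its causal structure through the way different actions move the same state. For generic mechanisms, one switch identifies a large class of networks, and three actions that modulate every mechanism identify any acyclic graph. Both counts are optimal, and neither depends on the dimension.

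# Appendix

## A Related Work

**Theory of JEPA.** Klindt et al. (2026) and Zhang et al. (2026) identify Gaussian states up to rotation, and Zheng et al. (2026) build on the Gaussian setting to recover individual latents. Liu et al. (2026), whose question we take up, allow nonparametric transitions with independent noise. Their rank condition requires every mechanism to respond to the action. Gonzalez Laiz and Schneider (2026) examine latent world models in deterministic environments. Schmidt et al. (2026) use a decoder-free, continuous-time architecture.

**Nonlinear ICA and causal representation learning.** Variability arguments use derivatives of conditional densities (Hyvärinen et al., 2019; Yao et al., 2022). Lippe et al. (2023) need only logarithmically many regimes under binary interactions, again with stochastic transitions. The closest work is that of Lachapelle et al. (2022, 2024), who introduced mechanism sparsity as an identification principle. They assume conditionally independent transition noise and sufficient variability. The graph-preserving ambiguity and the permutation argument in Lemma C.3 come from their work. Ahuja et al. (2022) cover deterministic dynamics and reduce identification to describing the maps that conjugate mechanisms within a hypothesis class. Our theorems determine those maps for generic sparse vector fields.

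**Origins of the proof ideas.** Proving generic uniqueness through tangent spaces is standard for tensor decompositions (Chiantini and Ottaviani, 2012). Derivations are a classical way to exploit algebraic independence (Ax, 1971). Lemma C.2 is an elementary form of the finiteness of non-characteristic systems (Kashiwara, 2003), used in the spirit of work on linear superpositions (Vitushkin and Khenkin, 1967). The counterexamples use derivative coordinates from nonlinear control (Isidori, 1995).

## B Limitations

The results concern the population objective in continuous time, with an invertible observation map. They do not cover a single fixed frame gap. They give no convergence rate or efficient algorithm, and we report no experiments. Assumption 3.1 excludes special families such as linear or polynomial mechanisms. The counterexamples are local, and for general cyclic graphs we do not determine the exact number of actions needed.

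## C Three Lemmas

Throughout Appendices C–E, fix an exact model with $\operatorname{cost}(\hat G)\le\operatorname{cost}(G)$, and let Assumption 3.1 hold.

For a vector field $X$, write $\partial_Xu=X\cdot\nabla u$ and $[X,Z]=\partial_XZ-\partial_ZX$. Let $e_i$ be the standard basis vectors. On $\Omega_T$, let $v_l$ be the $l$-th column of $(DT)^{-1}$. Thus $\partial_{v_l}T_j$ is $1$ if $j=l$ and $0$ otherwise. The true and learned *parent spaces* are

$$\mathsf P_i=\operatorname{span}\{e_j:j\in P_i\},\qquad \mathsf Q_l(s)=\operatorname{span}\{\nabla T_j(s):j\in Q_l\}.$$

Differentiating (3) gives

$$\partial_{f_a}(DT)=(D\hat f_a\circ T)\,DT-DT\,Df_a.\tag{5}$$

Let $c_k(G)$ count the nodes with exactly $k$ parents. These counts are the digits of the cost in base $d+1$. Therefore

$$c_j(\hat G)=c_j(G)\ \text{ for all } j>k\quad\Longrightarrow\quad c_k(\hat G)\le c_k(G).\tag{6}$$

Given a base point $s^0\in\Omega_T$, we translate coordinates so that $s^0=0$ and $T(s^0)=0$. We then replace smooth functions by their Taylor series in $R=\mathbb R[[s_1,\dots,s_d]]$. No convergence is needed.

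The first lemma says that the learned model can follow every first-order perturbation of the true mechanisms.

**Lemma C.1.** *Let the base point be generic. Let $\eta_1,\dots,\eta_m\in R^d$ satisfy $\eta_{a,i}\in\mathbb R[[s_{P_i}]]$, with $\eta_{a,i}$ independent of $a$ for $i\notin U$. Then there are $Z\in R^d$ and $\psi_{a,l}\in\mathbb R[[T_{Q_l}]]$ such that*

$$[f_a,Z]=\eta_a+\sum_l\psi_{a,l}\,v_l,\qquad a\in[m].\tag{7}$$

*Proof.* A derivation of $\mathbb R$ is a $\mathbb Q$-linear map $\delta:\mathbb R\to\mathbb R$ that obeys the product rule. Its values on an algebraically independent set can be prescribed freely. Indeed, one completes the set to a transcendence basis, and derivations extend through algebraic extensions in characteristic zero (Lang, 2002, Ch. VIII).

Choose $\delta$ to send each free coefficient of $f$ to the corresponding coefficient of $\eta$. Apply it to power series coefficient by coefficient. Then $\delta f_a=\eta_a$, and $\delta$ obeys the product rule and commutes with partial derivatives. It also satisfies

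$$\delta(F\circ T)=(\delta F)\circ T+(DF\circ T)\,\delta T.$$

For polynomial $F$ this follows from the product rule. It extends to series because $T(0)=0$, so each coefficient of $F\circ T$ involves only finitely many terms of $F$.

Applying $\delta$ to (3) gives

$$\partial_{f_a}(\delta T)+DT\,\eta_a=(\delta\hat f_a)\circ T+(D\hat f_a\circ T)\,\delta T.$$

Put $Z=-(DT)^{-1}\delta T$. By (5), this becomes $DT(\eta_a-[f_a,Z])=(\delta\hat f_a)\circ T$. Take $\psi_{a,l}=-(\delta\hat f_{a,l})\circ T$. Since $\delta0=0$, the series $\delta\hat f_{a,l}$ involves only $z_{Q_l}$. ∎

The second lemma will show that certain perturbations cannot be followed. Fix $\xi\ne0$, put $\theta=\xi\cdot s$, and complete it to linear coordinates $(\theta,y_1,\dots,y_{d-1})$. Let $\mathcal D$ be the ring of differential operators that have coefficients in $R$ and differentiate only in $y$. For every vector field $X$,

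$$\partial_X-(\xi\cdot X)\,\partial_\theta\in\mathcal D.\tag{8}$$

Operators act termwise on sequences $u=(u^\nu)_{\nu\ge0}$ in $R$. Call $u$ **tame** if it lies in a finitely generated left $\mathcal D$-module of sequences that is closed under $\partial_\theta$. A vector of sequences is tame if its entries are. We write $\equiv$ for equality up to a tame term.

**Lemma C.2.**

1. *Tame sequences are closed under sums and under all differential operators with coefficients in $R$.*
2. *If $u_1,\dots,u_k$ satisfy $\partial_\theta u_p\equiv\sum_qD_{pq}u_q$ with $D_{pq}\in\mathcal D$, then they are all tame.*
3. *If $\xi\notin\mathsf Q_l(s^0)$, every sequence in $\mathbb R[[T_{Q_l}]]$ is tame.*
4. *The sequence of powers $\Phi=(1,\theta,\theta^2,\dots)$ is not tame.*

*Proof.* (1) A sum of two modules as in the definition is another such module. Each is closed under $\mathcal D$ and $\partial_\theta$, which generate all differential operators.

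(2) Take one such module containing all the tame terms, and adjoin the generators $u_p$. The result is closed under $\partial_\theta$, because $\partial_\theta D-D\partial_\theta\in\mathcal D$ for every $D\in\mathcal D$.

(3) Some $j\notin Q_l$ has $\xi\cdot v_j(s^0)\ne0$, so $\xi\cdot v_j$ is invertible in $R$. The sequence $u$ satisfies $\partial_{v_j}u=0$. By (8), $\partial_\theta u\in\mathcal Du$, and part 2 applies.

(4) The ring $\mathcal D$ is left Noetherian. Indeed, its associated graded ring for the order filtration is a polynomial ring over the Noetherian ring $R$. If $\Phi$ were tame, the module generated by $\Phi,\partial_\theta\Phi,\partial_\theta^2\Phi,\dots$ would be finitely generated. Hence, for some $K$,

$$\partial_\theta^K\Phi=\sum_{k<K}D_k\,\partial_\theta^k\Phi,\qquad D_k\in\mathcal D.$$

Consider the term $\theta^K$ of the sequence. The left side is $K!$, while the right side is divisible by $\theta$. This is a contradiction. ∎

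The third lemma reduces both theorems to matching the parent spaces.

**Lemma C.3.** *Suppose that every point in a dense subset of $\Omega_T$ has a neighbourhood on which $\mathsf Q_{\sigma(i)}=\mathsf P_i$ for all $i$, for some permutation $\sigma$. Then the model identifies the world.*

*Proof.* Work in such a neighbourhood, and relabel so that $\sigma$ is the identity. The gradients of $T_i$ and of $\partial_{f_1}T_i=\hat f_{1,i}\circ T$ lie in $\mathsf Q_i=\mathsf P_i$. For $p\notin P_i$ and $k\ge1$, it follows that

$$0=\partial_p^k(\partial_{f_1}T_i)=\sum_{j\in C_p}(\partial_jT_i)\,\partial_p^kf_{1,j}.$$

At a generic point, the square matrix $(\partial_p^kf_{1,j})$ with $1\le k\le|C_p|$ and $j\in C_p$ is invertible. So $\partial_jT_i=0$ for $j\in C_p$. By density and continuity, throughout the neighbourhood,

$$\partial_jT_i\ne0\ \Longrightarrow\ P_j\subseteq P_i.\tag{9}$$

Fix a point. Since $DT$ is invertible there, some permutation $\rho$ has $\partial_jT_{\rho(j)}\ne0$ for all $j$. By (9), $P_j\subseteq P_{\rho(j)}$, and summing cardinalities gives equality. Relabelling by $\rho$ therefore preserves (9) and the identities $\mathsf Q_l=\mathsf P_l$. It also makes the diagonal of $DT$ nonzero.

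If $i\in Q_l$ and $\partial_jT_i\ne0$, then $j\in P_l$, because $\nabla T_i\in\mathsf P_l$. Taking $j=i$ gives $Q_l\subseteq P_l$, and equal cardinalities give $Q_l=P_l$. For general $j$, the same statement now gives $C_i\subseteq C_j$. So (4) holds at this point.

Finally, let $\Gamma$ be the set of invertible matrices $J$ with $J_{ij}=0$ unless $j\preceq i$. It is a closed subgroup of $\mathrm{GL}_d(\mathbb R)$, since $\preceq$ is a preorder. On a dense set, $DT$ lies in the union of the cosets $\Pi\Gamma$, where $\Pi$ ranges over the permutation matrices of isomorphisms from $G$ to $\hat G$. This finite union is closed, so it contains $DT(s)$ for all $s\in\Omega_T$. Distinct cosets are disjoint and closed. Hence $DT$ stays in one of them on each connected component. ∎

## D Proof of Theorem 3.2

**Proof sketch.** Step I perturbs one mechanism by powers of a linear function of its parents. If no learned mechanism sees all these parents, Lemma C.1 makes the perturbation tame, which is impossible. Step II uses the cost to turn the resulting containments into equalities.

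### Step I: Every true parent space lies in a learned one

We claim that, for each $i$ and $s\in\Omega_T$, some $l$ has $\mathsf P_i\subseteq\mathsf Q_l(s)$. Suppose not. Then, for some $i$, the claim fails on a nonempty open set. At each point of that set, the spaces $\mathsf Q_l\cap\mathsf P_i$ are proper subspaces of $\mathsf P_i$.

**Case 1: $i\in U$.** Choose a generic base point in the open set. Choose $\xi\in\mathsf P_i$ outside every $\mathsf Q_l$, with $\xi\cdot f_1\ne0$ at that point. Apply Lemma C.1 to each term of the sequence given by $\eta_2=\Phi e_i$ and $\eta_a=0$ for $a\ne2$. All the sequences $\psi_{a,l}$ are tame by Lemma C.2(3). Hence

$$[f_1,Z]\equiv0,\qquad[f_2,Z]\equiv\Phi e_i.$$

By (8) and Lemma C.2(2), the first relation makes $Z$ tame. The second then makes $\Phi$ tame, a contradiction.

**Case 2: $i\notin U$.** Write $P=P_i$. Since $i$ has an ancestor in $U$, we have $|P|\ge2$. Put $X=f_1$ and $Y=f_2-f_1$.

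*Carrying the switch to $P$.* Define $B^0=Y$ and $B^{k+1}=[X,B^k]$. Then

$$B^{k+1}_j=\partial_XB^k_j-\sum_{p\in P_j}B^k_p\,\partial_pX_j.$$

The field $Y$ vanishes in all coordinates outside $U$. By induction, $B^k_j=0$ if the directed distance from $U$ to $j$ exceeds $k$. If that distance equals $k$, then

$$B^k_j=(-1)^k\sum_{U\ni j_0\to\cdots\to j_k=j}Y_{j_0}\prod_{r=1}^k\partial_{j_{r-1}}X_{j_r}.$$

Let $B=B^k$, where $k$ is the distance from $U$ to $P$. Two facts hold at every generic point.

- The vectors $B_P$ and $X_P$ are linearly independent. The entries of $B_P$ are polynomials, not all zero, in the values $Y_j$ with $j\in U$ and the free first derivatives of $X$. These quantities and the entries of $X_P$ are jointly algebraically independent, so some $2\times2$ minor is nonzero.
- The vectors $(\partial_XX)_P$ and $X_P$ are linearly independent. For $q\in P\setminus\{i\}$, the minor $X_q\,\partial_XX_i-X_i\,\partial_XX_q$ contains the monomial $X_qX_i\,\partial_iX_i$ exactly once.

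*Choosing $\xi$.* For $\xi\in\mathsf P_i$, define

$$\tau=\xi\cdot X,\qquad\beta=\xi\cdot B,\qquad\zeta_1=\frac{e_i}{\tau},\qquad\zeta_2=-\frac{[X,\zeta_1]}{\tau},\qquad\chi=\big([B,\zeta_1]+\beta\zeta_2\big)_i.$$

Direct calculation gives

$$\tau^3\chi=\beta\,\partial_X\tau+\tau\,\big(\beta\,\partial_iX_i-\partial_B\tau-\tau\,\partial_iB_i\big).$$

Fix a generic point in our open set, and view the right side as a polynomial in $\xi\in\mathsf P_i$. On the hyperplane $\tau=0$ it equals $(\xi\cdot B)(\xi\cdot\partial_XX)$. By the two facts, neither factor vanishes identically on that hyperplane. So the polynomial is nonzero.

We can therefore fix $\xi\in\mathsf P_i$ and a neighbourhood $O$ on which $\tau\ne0$, $\chi\ne0$ and $\xi\notin\mathsf Q_l$ for all $l$.

*The contradiction.* Take a generic base point in $O$, to be specified below. Write $\Phi'$, $\Phi''$, $\Phi^{(r)}$ for derivatives in $\theta$. Apply Lemma C.1 termwise with $\eta_a=\Phi''e_i$ for every $a$. As before, the $\psi_{a,l}$ are tame, so

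$$[X,Z]\equiv\Phi''e_i,\qquad[Y,Z]\equiv0.$$

For vector fields $V$ and $w$, we have

$$[[X,V],Z]=[X,[V,Z]]-[V,[X,Z]],\qquad[V,\Phi^{(r)}w]=\Phi^{(r+1)}(\xi\cdot V)\,w+\Phi^{(r)}[V,w].$$

Induction along $B^0,B^1,\dots$ shows that $[B,Z]\equiv\sum_{r\ge2}\Phi^{(r)}w_r$. This sum is finite, and the smooth fields $w_r$ are determined by $X$, $Y$, $i$ and $\xi$.

Put $\tilde Z=Z-\Phi'\zeta_1-\Phi\zeta_2$. The definitions of $\zeta_1$ and $\zeta_2$ give

$$[X,\tilde Z]\equiv-\Phi\,[X,\zeta_2],\qquad[B,\tilde Z]_i\equiv\sum_{r\ge0}b_r\Phi^{(r)},\qquad b_1=-\chi.\tag{10}$$

The finitely many coefficients $b_r$ are smooth functions on $O$ that do not depend on the base point. Let $K$ be the largest index for which $b_K$ is not identically zero on $O$. Then $K\ge1$. Choose the generic base point so that $b_K\ne0$ there.

Let $\mathcal M$ be the $\mathcal D$-module generated by $\tilde Z_1,\dots,\tilde Z_d,\Phi,\dots,\Phi^{(K-1)}$. By (8), the first relation in (10) places each $\partial_\theta\tilde Z_j$ in $\mathcal M$, up to a tame term. The same is then true of $[B,\tilde Z]_i$. By the second relation, it is true of $\Phi^{(K)}$ as well. Lemma C.2(2) makes all the generators tame, including $\Phi$. This contradiction proves the claim.

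### Step II: Matching the parent spaces

Each condition $\mathsf P_i\subseteq\mathsf Q_l(s)$ defines a closed subset of $\Omega_T$. So all these conditions are locally constant on an open dense set. Work in a neighbourhood where they are constant.

We use downward induction on $k$. Suppose that the true and learned nodes with more than $k$ parents have been matched bijectively, with equal parent spaces. Let $|P_i|=k$. By Step I, $\mathsf P_i\subseteq\mathsf Q_l$ for some $l$. This $l$ is not yet matched, since no true parent set contains another. Hence $|Q_l|\le k$, and $\mathsf Q_l=\mathsf P_i$.

Distinct nodes $i$ give distinct nodes $l$. By (6), there are no other learned nodes with $k$ parents. This completes the induction, and Lemma C.3 proves the theorem. ∎

## E Proof of Theorem 3.3

**Proof sketch.** When parent sets are nested, a large learned mechanism might account for several true ones. We therefore track the directions in which the learned mechanisms act. Step I shows that a small space of such directions must contain the true direction $e_i$. Step II matches nodes from the largest parent sets downward.

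For each $i$, define

$$\Lambda_i(s)=\{l:\mathsf P_i\subseteq\mathsf Q_l(s)\},\qquad W_i(s)=\operatorname{span}\{v_l(s)_{A_i}:l\in\Lambda_i(s)\}\subseteq\mathbb R^{A_i}.$$

The subscript $A_i$ denotes restriction to the ancestors of $i$. On an open dense subset of $\Omega_T$, all the sets $\Lambda_i$ and all the dimensions $\dim W_i$ are locally constant. Fix a neighbourhood $O$ on which they are constant. Write $n=n(G)$.

### Step I: Locating the direction of a mechanism

**Lemma E.1.** *Let $N^+\subseteq A_i$, and suppose that $e_j\in W_i$ on $O$ for all $j\in N^+$. Put $r=\dim W_i-|N^+|$. If $\dim W_i\le n$ and $r<|P_i|$, then $e_i\in W_i$ on $O$.*

*Proof.* Write $A=A_i$ and $W=W_i$. Suppose that $e_i\notin W$ at some point, and work near it.

*An adapted frame.* Choose $J\subseteq A$ such that the projection $W\to\mathbb R^J$ is an isomorphism. Necessarily $N^+\subseteq J$. Then $W$ and its annihilator have the smooth bases

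$$w_j=e_j+\sum_{p\in A\setminus J}\gamma_{pj}e_p\quad(j\in J),\qquad\alpha_p=e_p^\top-\sum_{j\in J}\gamma_{pj}e_j^\top\quad(p\in A\setminus J).$$

Here $\gamma_{pj}=0$ for $j\in N^+$. After shrinking the open set, some fixed $p_0$ has $\alpha_{p_0}e_i\ne0$ throughout.

Let $M_a=(\partial_qf_{a,p})_{p,q\in A}$ and $L_au=\partial_{f_a}u-M_au$. Since $A$ contains the parents of all its members, $[f_a,Z]_A=L_aZ_A$. Define

$$b_{pj}=(\alpha_pL_aw_j)_{a\in[m]}\in\mathbb R^m,\qquad E_p=\operatorname{span}\{b_{pj}:j\in J\}.$$

Pass to a smaller open set on which every $E_p$ has constant dimension, and choose a generic base point there.

*Choosing $\xi$.* For $\xi\in\mathsf P_i$, put $\tau(\xi)=(\xi\cdot f_a)_{a\in[m]}$. We claim that, at the base point, no $E_p$ contains $\tau(\xi)$ for all $\xi\in\mathsf P_i$.

Suppose that some $E_p$ does. Its quotient by $\operatorname{span}\{b_{pj}:j\in N^+\}$ has dimension at most $r<|P_i|$. So there is a nonzero $\xi$, supported on at most $r+1$ elements of $P_i$, and there are reals $\mu_j$, such that

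$$\xi\cdot f_a=\sum_{j\in N^+}\mu_j\,\alpha_pM_ae_j\qquad\text{for all }a.$$

Normalize one entry $\xi_q$ to be $1$. The $m$ free coefficients $f_{a,q}(s^0)$ then lie in the field generated by the other free coefficients together with:

- at most $r$ further entries of $\xi$;
- the $|N^+|$ numbers $\mu_j$;
- the $r$ numbers $\gamma_{pj}(s^0)$ with $j\in J\setminus N^+$.

Comparing transcendence degrees gives $m\le2r+|N^+|\le2n$. This contradicts $m\ge2n+1$ and proves the claim.

By avoiding finitely many proper subspaces, we can now choose $\xi\in\mathsf P_i$ with two properties at the base point. First, $\tau=\tau(\xi)$ lies outside every $E_p$. Second, $\xi\notin\mathsf Q_l$ for every $l\notin\Lambda_i$. Since $m\ge n+2$, we can also choose a constant vector $\kappa\in\mathbb R^m$ outside $E_{p_0}+\mathbb R\tau$.

These conditions persist nearby, and the spaces $E_p$ have constant dimension. Hence there are smooth $\mathbb R^m$-valued functions $\omega_p$ and $\omega$ near the base point with

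$$\omega_p\perp E_p,\quad\omega_p\cdot\tau=1,\qquad\omega\perp E_{p_0},\quad\omega\cdot\tau=0,\quad\omega\cdot\kappa=1.$$

*The contradiction.* Apply Lemma C.1 termwise with $\eta_a=\kappa_a\Phi e_i$. Write

$$Z_A=\sum_{j\in J}\zeta_jw_j+\sum_{p\in A\setminus J}u_pe_p.$$

Restrict (7) to $A$ and apply $\alpha_p$. The terms with $l\in\Lambda_i$ vanish, because $\alpha_p$ annihilates $W$. The other $\psi_{a,l}$ are tame by Lemma C.2(3). We obtain

$$\partial_{f_a}u_p-\sum_{q\in A\setminus J}(\alpha_pM_ae_q)\,u_q+\sum_{j\in J}(b_{pj})_a\,\zeta_j\equiv\kappa_a(\alpha_pe_i)\,\Phi.\tag{11}$$

For $p=p_0$, sum (11) over $a$ with weights $\omega$. The terms in $\zeta_j$ cancel. By (8), so does the derivative in $\theta$. Since $\alpha_{p_0}e_i$ is invertible in $R$, the sequence $\Phi$ lies in $\sum_q\mathcal Du_q$ up to a tame term.

For each $p$, now sum (11) with weights $\omega_p$. The terms in $\zeta_j$ cancel again, and $\partial_\theta u_p$ has coefficient one. Substituting for $\Phi$ places $\partial_\theta u_p$ in $\sum_q\mathcal Du_q$ up to a tame term. So every $u_p$ is tame, and hence $\Phi$ is tame. This contradicts Lemma C.2(4). ∎

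### Step II: Matching from the top down

We prove the following statement on $O$ by downward induction on $k$.

> There is a bijection $\sigma$ from the true nodes with at least $k$ parents to the learned nodes with at least $k$ parents. For each such true node $i$, we have $\mathsf Q_{\sigma(i)}=\mathsf P_i$ and $W_i=\operatorname{span}\{e_j:j\in N_i\}$.

For $k=d+1$ the statement is empty. Assume it for $k+1$.

Let $P$ be a true parent set of size $k$, and put $I=\{i:P_i=P\}\subseteq P$. The nodes of $I$ are parents of one another. So they share the same $A_i$, $N_i$, $\mathsf P_i$, $\Lambda_i$ and $W_i$, which we denote by $A$, $N$, $\mathsf P$, $\Lambda$ and $W$. Put

$$N^+=N\setminus I=\{j\in A:P_j\supsetneq P\},\qquad\Lambda^0=\{l:\mathsf Q_l=\mathsf P\}.$$

By the induction hypothesis, $\Lambda\setminus\Lambda^0$ is the union of the sets $\Lambda_j$ over all $j$ with $P_j\supsetneq P$. Each such $j$ is a child of the nodes of $I$, so $A\subseteq A_j$. The formula for $W_j$ therefore gives

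$$\operatorname{span}\{(v_l)_A:l\in\Lambda\setminus\Lambda^0\}=\operatorname{span}\Big\{e_p:p\in A\cap\bigcup_{j:\,P_j\supsetneq P}N_j\Big\}=\operatorname{span}\{e_p:p\in N^+\}.$$

Consequently, $r=\dim W-|N^+|$ satisfies $0\le r\le|\Lambda^0|$.

Suppose that $r\le|I|$, so that $\dim W\le|N|\le n$. There are two cases.

- If $r<|P|$, Lemma E.1 gives $e_i\in W$ for every $i\in I$.
- Otherwise $r=|I|=|P|$. Then $I=P=A$, and $W=\mathbb R^A$.

In both cases $W$ contains $e_j$ for every $j\in N$. We have shown that

$$r\le|I|\quad\Longrightarrow\quad r=|I|\ \text{ and }\ W=\operatorname{span}\{e_j:j\in N\}.\tag{12}$$

In particular, $|\Lambda^0|\ge r\ge|I|$ always holds. Distinct parent sets $P$ of size $k$ have disjoint sets $\Lambda^0$, each consisting of learned nodes with $k$ parents. By (6), $c_k(\hat G)\le c_k(G)=\sum_P|I|$. Hence $|\Lambda^0|=r=|I|$ for every $P$, and the sets $\Lambda^0$ exhaust the learned nodes with $k$ parents.

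Extend $\sigma$ by any bijections $I\to\Lambda^0$. The formula for $W$ follows from (12), which completes the induction. At $k=1$, Lemma C.3 proves the theorem. ∎

## F Proofs of Propositions 2.1, 3.4 and 4.1

**Proposition 2.1.** The residual in (2) is $DT\,f_a-\hat f_a\circ T$. It is continuous and vanishes almost everywhere, which gives (3). By Sard's theorem, the critical values of $T$ form a null set. Since $z$ has a density, the critical points have probability zero, and hence Lebesgue measure zero.

By (5) and Jacobi's formula,

$$\partial_{f_a}\det DT=\big(\operatorname{tr}D\hat f_a\circ T-\operatorname{tr}Df_a\big)\det DT.$$

So $\det DT$ is either always zero or never zero along a trajectory. The last claim follows. ∎

**A change of coordinates.** Let $U=[d]$ and $m<d$, and place a generic point at the origin. Put $q=d-m+1\ge2$. Since $f_{1,1}(0)\ne0$, the method of characteristics gives a smooth local solution of

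$$\partial_{f_1}u=0,\qquad u=s_q+\frac\lambda2\sum_{j>q}s_j^2\ \text{ on }\{s_1=0\}.$$

Define

$$T=\big(s_1,\dots,s_{q-1},\,u,\,\partial_{f_2}u,\dots,\partial_{f_m}u\big).\tag{13}$$

We check that $DT(0)$ is invertible for large $\lambda$. The fields $Y_a=f_a-(f_{a,1}/f_{1,1})f_1$ are tangent to $\{s_1=0\}$, and $\partial_{f_a}u=\partial_{Y_a}u$. For $j>q$ and $a\ge2$, this gives at the origin

$$\partial_qu=1,\qquad\partial_ju=0,\qquad\partial_j\partial_{f_a}u=\partial_jY_{a,q}+\lambda Y_{a,j}.$$

The matrix $(Y_{a,j})_{a\ge2,\,j>q}$ is the Schur complement of $f_{1,1}$ in the $m\times m$ matrix $(f_{a,j})$ with $j\in\{1,q+1,\dots,d\}$. It is invertible by genericity. So, for large $\lambda$, $T$ is a diffeomorphism on a small box.

Take $h=T\circ g^{-1}$ and define $\hat f_a$ by (3). This model is exact. Under action $1$ we have $\dot z_q=0$, and under action $a\ge2$ we have $\dot z_q=z_{q+a-1}$. Thus node $q$ needs only the $m$ parents $\{q,\dots,d\}$.

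**Proposition 3.4.** Let $j\preceq i$ with $j\ne i$. Put $z_i=s_i+s_j$ and leave the other coordinates unchanged. Each $\dot z_l$ is a function of $s_{P_l}$, because $P_j\subseteq P_i$. Each $s_{P_l}$ is a function of $z_{P_l}$, because $C_i\subseteq C_j$. So this model is exact with graph $G$.

1. The flow-box theorem gives local coordinates in which $f_1$ is constant. Then $Q_l=\{l\}$ suffices for all $l$.
2. In the coordinates (13), nodes $1,\dots,d-2$ keep their parents and node $d$ has $d$ parents. Node $d-1$ has $2<d-1$ parents.
3. In the coordinates (13), node $q$ has $m<d$ parents, and no node has more than $d$.
4. Say $1\notin U$. Replace $s_2$ by $z_2=f_{1,1}(s)$, which is a valid local coordinate change because $\partial_2f_{1,1}\ne0$. Then $\dot z_1=z_2$ under every action, so node $1$ has $2<d$ parents. ∎

**Proposition 4.1.** Use the coordinates (13). The first $d-m$ nodes keep their parents. The last $m$ nodes have $m+(m-1)d$ parents in total, compared with $md-m(m-1)/2$ in $G$. The number of edges therefore changes by $m(m+1)/2-d$, which is negative. ∎
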